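# Sparse Euclidean Spanners Need Polylogarithmic Dilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Har-Peled, Indyk and Sidiropoulos [HIS13] proved that any $n$ points in Euclidean space have a spanner with dilation $O(\sqrt{\log n})$ and a near-linear number of edges. Their lower bound applies only to spanners with two hops.

We prove that the dilation cannot be reduced to $(\log n)^{o(1)}$, however many hops are allowed. There is an absolute constant $\delta>0$ such that, for all large $n$, some $n$-point Euclidean set needs $n\cdot 2^{(\log n)^\delta}$ edges in every spanner of dilation at most $(\log n)^\delta$, even if Steiner vertices are permitted. The proof constructs graphs of degree at least $2^g$ and girth greater than $g$ whose distances up to $g$ are preserved, within a factor of $4$, in a Hamming cube of dimension $g^{O(1)}$.

## 1 Introduction

Let $(X,\rho)$ be a finite metric space, and let $H$ be a graph with nonnegative edge lengths whose vertex set contains $X$. We call $H$ a *spanner of dilation $c$* if its shortest-path distance satisfies $\rho(x,y)\le\rho_H(x,y)\le c\,\rho(x,y)$ for all $x,y\in X$. Vertices outside $X$ are *Steiner vertices*. They need not be points of any ambient space.

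For $n$ points in a Euclidean space of arbitrary dimension, [HIS13] obtained dilation $O(c)$ with about $n^{1+1/c^2}$ edges, and dilation $O(\sqrt{\log n})$ with $O(n\log n\log\log n)$ edges. They also showed that the hypercube needs $n^{1+\Omega(1/c^2)}$ edges when every pair must be served by a path of at most two edges. Krauthgamer and Petruschka [KP26] extended this bound to Steiner vertices. They showed, however, that it fails with one more hop: the hypercube has a 3-hop spanner of constant dilation and near-linear size.

Without a hop restriction, strong lower bounds are known for dilation close to $1$ [AZ23, JPS⁺26]. For large dilation, the closest work we know of is on graphs of large girth that embed well into $\ell_1$ [AGŠ12, Ost12]. Those graphs have girth $O(\log\log n)$, so the girth argument gives nothing from them beyond dilation $O(\sqrt{\log\log n})$. This is exponentially far from the upper bound.

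**Our results.** Let $\delta=10^{-6}$. For every sufficiently large $n$ we construct $n$ points in $\mathbb R^{O(\log n)}$ on which every spanner of dilation at most $(\log n)^\delta$ has at least
$$n\cdot 2^{(\log n)^\delta}$$
edges (Theorem 5.1). The number of hops is unrestricted, and Steiner vertices are allowed.

The best dilation that can be guaranteed at near-linear size is therefore $(\log n)^{\Theta(1)}$. Moreover, in a trade-off valid for all $n$ and $c$, the exponent $1/c^2$ of [HIS13] cannot be replaced by one that decays faster than every power of $c$. The lower bound also holds in every infinite-dimensional normed space, including each $\ell_p$.

We have not optimized $\delta$, and we do not determine the correct power of $\log n$. Our size bound is $n^{1+o(1)}$, so it does not decide the question of [KP26] whether $n^{1+o(1)}$ edges suffice for some constant dilation.

**Our techniques.** The starting point is the lifting construction of [AGŠ12, Ost12]. Take a graph of girth about $g$, and represent a walk by the net number of times it crosses each edge. These vectors form a covering graph in which Hamming distance locally agrees with graph distance. There is one coordinate per edge, so the cover has size doubly exponential in $g$.

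We compress these vectors linearly to $g^{O(1)}$ coordinates. An ordinary sparse-recovery sketch does not suffice, because a dense vector can have a sketch of small weight, and this creates a shortcut. We need *every* sketch of small weight to be the sketch of a few edges. This is a form of local testability, whose connection to $\ell_1$ embeddings is due to Gopalan, Vadhan and Zhou [GVZ14]. The Reed–Muller codes discussed there [BKS⁺10] have quasi-polynomial redundancy in our range. Controlling all light codewords is also central to hardness proofs for minimum distance and shortest vectors; see [BGLR25, SVP26]. We do not use those constructions.

Our sketch consists of hash tables, and the key point is that the number of tables is much smaller than their capacity. In a sketch of small weight, every table is then within capacity. Using the lossless expanders of Kalev and Ta-Shma [KT22], we show that no table is much fuller than an average one, which allows the sketch to be decoded. The argument randomizes one variable of a polynomial at a time, as in [BFL91]. We apply it at two levels, in the spirit of proof composition [AS98].

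## 2 Decoding from sparse projections

We first give a condition under which a function with sparse projections has the same projections as a sparse function. As in the decoding of expander codes [SS96], the proof repeatedly subtracts one point so as to reduce the weight.

Let $V$ be a finite-dimensional vector space over a finite field $\mathbb F$. A *weighting* is a function $\mu:V\to\mathbb F$. We write $|\mu|$ for the size of its support, and $\mathbf 1_v$ for the indicator of $v$. For a linear map $T$ on $V$, define a weighting on its image by
$$(T\mu)(w)=\sum_{v:\,Tv=w}\mu(v).$$
These sums are in $\mathbb F$, so they may cancel. If $T'$ factors through $T$, then $T\mu$ determines $T'\mu$, and $|T'\mu|\le|T\mu|$.

Let $\mathcal T$ be a finite indexed family of linear maps on $V$. We write $\|\mu\|_{\mathcal T}$ for the average of $|T\mu|$ over $T\in\mathcal T$. We say that $\mu$ is *$k$-sparse on $\mathcal T$* if $|T\mu|\le k$ for all $T\in\mathcal T$. We write $\mu\equiv_{\mathcal T}\mu'$ if $T\mu=T\mu'$ for all $T\in\mathcal T$.

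**DEFINITION 2.1. (FLAT PAIR)** *A pair $(\mathcal T,\mathcal P)$ of such families is $k$-flat if:*

*(i) For all $P,P'\in\mathcal P$, the joint map $(P,P')$ factors through a member of $\mathcal T$.*

*(ii) Every $\mu$ that is $k$-sparse on $\mathcal T$ satisfies $|T\mu|\le1.05\,\|\mu\|_{\mathcal P}$ for all $T\in\mathcal T$.*

**LEMMA 2.1.** *Let $(\mathcal T,\mathcal P)$ be $3k$-flat, and let $\mu$ be $k$-sparse on $\mathcal T$. Then there is $\mu'\equiv_{\mathcal T}\mu$ with $|\mu'|\le\frac53\|\mu\|_{\mathcal P}\le2k$.*

*Proof.* Let $\nu$ be $3k$-sparse on $\mathcal T$, with $\kappa=\|\nu\|_{\mathcal P}>0$. We first find $t\in\mathbb F$ and $b\in V$ such that
$$\|\nu-t\mathbf 1_b\|_{\mathcal P}\le\kappa-3/5.\tag{2.1}$$

Fix $P\in\mathcal P$ with $|P\nu|\ge\kappa$. For $P'\in\mathcal P$, view $(P,P')\nu$ as a matrix with row sums $P\nu$ and column sums $P'\nu$. By flatness it has $e\le1.05\kappa$ nonzero entries. At least $2|P\nu|-e$ of them are alone in their row, and at least $2|P'\nu|-e$ are alone in their column. Call a nonzero entry *isolated* if it is alone in both. The number of isolated entries is at least
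$$2|P\nu|+2|P'\nu|-3e,$$
and the average of this quantity over $P'$ is at least $0.85\kappa$.

Isolated entries lie in distinct rows with nonzero sum, and there are $|P\nu|\le1.05\kappa$ such rows. Hence some row $w$ contains an isolated entry for a fraction at least $0.85/1.05>4/5$ of the maps $P'$. Put
$$t=(P\nu)(w)\ne0,\qquad b=t^{-1}\sum_{v:\,Pv=w}\nu(v)\,v.$$
Suppose that $(w,w')$ is isolated for $P'$. That entry equals $t$, linearity gives $P'b=w'$, and $(P'\nu)(w')=t$. So subtracting $t\mathbf 1_b$ decreases $|P'\nu|$ by one. For any other $P'$ it increases $|P'\nu|$ by at most one. This proves (2.1).

Now start from $\mu$ and repeat this step. After $j$ steps the remainder is $(k+j)$-sparse on $\mathcal T$, and (2.1) forces $j\le\frac53\|\mu\|_{\mathcal P}\le2k$. The remainder therefore stays $3k$-sparse, and we reach one with $\|\nu\|_{\mathcal P}=0$. Flatness gives $\nu\equiv_{\mathcal T}0$. Let $\mu'$ be the sum of the subtracted terms. ∎

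The decoded points can also be made to satisfy quadratic equations. Call $\Omega\subseteq\mathbb F^\ell$ *quadratic* if it is the common zero set of polynomials of degree at most two.

**LEMMA 2.2.** *Let $V=\mathbb F^\ell$, and let $(\mathcal T,\mathcal P)$ be $6k$-flat. Suppose that for all $P\in\mathcal P$ and all $i,j$, the map $v\mapsto(Pv,v_i,v_j)$ factors through a member of $\mathcal T$. Let $\mu$ be $k$-sparse on $\mathcal T$ and supported on a quadratic set $\Omega$. Then the weighting $\mu'$ in Lemma 2.1 can be chosen with support in $\Omega$.*

*Proof.* Choose $\mu'\equiv_{\mathcal T}\mu$ with smallest support. Write $\mu'=\mu_1+\mu_2$, where $\mu_1$ is supported on $\Omega$ and $\mu_2$ on its complement. Suppose that $\mu_2\ne0$.

No weighting equivalent to $\mu_2$ has smaller support, and $|\mu_2|\le2k$. Lemma 2.1, applied with $2k$, gives $|\mu_2|\le\frac53\|\mu_2\|_{\mathcal P}$. Thus $|P\mu_2|>|\mu_2|/2$ for some $P\in\mathcal P$. Some fiber of $P$ then contains exactly one point $b$ of the support of $\mu_2$.

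Choose a defining polynomial $Q$ of $\Omega$ with $Q(b)\neq0$, and set
$$\Lambda(\nu)=\sum_{v:\,Pv=Pb}\nu(v)Q(v).$$
Each monomial of $Q$ involves at most two coordinates, so $\Lambda$ takes equal values on equivalent weightings. But $\Lambda(\mu)=\Lambda(\mu_1)=0$, whereas $\Lambda(\mu_2)=\mu_2(b)Q(b)\ne0$. ∎

## 3 Sketches of polynomial size

We construct flat pairs by evaluating multivariate polynomials at points whose coordinates are polynomials in a further variable $z$.

Throughout this section $L$ is a sufficiently large integer. All logarithms are in base two. Fix a prime $p\in[L^{10},2L^{10}]$, and put
$$\mathbb F=\mathbb F_p,\qquad R=\mathbb F[z],\qquad K=2^L,\qquad m=\lceil L/\log L\rceil,\qquad\varepsilon=4/L^3.$$
Note that $p^m=K^{10+o(1)}$. For $a\in\mathbb F$ let $\alpha_a=(z-a)^m$. Define the subsets $A=\{\alpha_a:a\in\mathbb F\}$ and $B=A\cup\mathbb F$ of $R$. They have sizes $p$ and $2p$.

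The next lemma and its proof are a version of the analysis of Kalev and Ta-Shma, which builds on [GUV09].

**LEMMA 3.1. (AFTER [KT22])** *Let $S\subset R$ be a nonempty set of at most $K$ polynomials of degree at most $L^3$. There is $f\in S$ such that, for all but at most $L^6$ values $a\in\mathbb F$, no other member of $S$ is congruent to $f$ modulo $\alpha_a$.*

*Proof.* For $Q\in\mathbb F[Y_0,\dots,Y_{m-1}]$ of total degree at most $L^3$, write $Q[f]=Q(f,f',\dots,f^{(m-1)})$. For $f\in S$ this has degree at most $L^6$. Requiring $Q[f]=0$ for all $f\in S$ imposes at most $K(L^6+1)$ linear conditions. There are at least $(L^2)^m\ge K^2$ available monomials, so a nonzero solution exists. Choose one of least total degree.

It is not constant. Let $Y_i$ be the last variable that occurs in it, and let $Q_i=\partial Q/\partial Y_i$. Since $p>L^3$, we have $Q_i\ne0$. By minimality, $Q_i[f]\ne0$ for some $f\in S$.

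Let $a$ be a point that is not among the at most $L^6$ roots of $Q_i[f]$. Suppose that $f+h\in S$, where $h\ne0$ vanishes at $a$ to order $e\ge m$. Since $e<p$, the derivative $h^{(j)}$ vanishes there to order exactly $e-j\ge1$, for every $j\le i$. In the expansion of $Q[f+h]-Q[f]$, the term $Q_i[f]\,h^{(i)}$ has order exactly $e-i$. Every other term is divisible by $(h^{(i)})^2$ or by some $h^{(j)}$ with $j<i$, and so has larger order. This contradicts $Q[f+h]=Q[f]=0$. ∎

**LEMMA 3.2. (LOSSLESS MAPS)** *Let $\pi_a$, for $a\in\mathbb F$, be either of the following families of maps:*

*(i) substitution of $x=\alpha_a$ into triples of polynomials in $R[x]$ whose coefficients have degree at most $L^3$ in $z$;*

*(ii) reduction modulo $\alpha_a$ of triples of elements of $R$ of degree at most $L^3$.*

*Then every weighting $\nu$ on such triples with $|\nu|\le K$ satisfies $\mathbb E_a|\pi_a\nu|\ge(1-\varepsilon)|\nu|$, where $a$ is uniform in $\mathbb F$.*

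*Proof.* Regard each triple as a vector over $R$. In case (i), list the coefficients of each polynomial in increasing powers of $x$. In both cases, if $u\ne v$ and $\pi_au=\pi_av$, then $\alpha_a$ divides the first nonzero coordinate of $u-v$.

We claim that every nonempty set $S$ of at most $K$ such vectors has a member that collides with some other member under $\pi_a$ for at most $2L^6\log|S|$ values of $a$. We use induction, the case $|S|=1$ being trivial.

Consider the first coordinate that is not constant on $S$, and let $U$ be its set of values. Apply Lemma 3.1 to $U$ to obtain $f_1$, and to $U\setminus\{f_1\}$ to obtain $f_2$. Outside a set of at most $2L^6$ values of $a$, neither is congruent to another member of $U$. One of $f_1,f_2$ is the value of this coordinate on a subset $S'$ with $1\le|S'|\le|S|/2$. Outside the exceptional values, no member of $S'$ collides with a member of $S\setminus S'$. The inductive hypothesis for $S'$ proves the claim.

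Using the claim repeatedly, order the support $S$ of $\nu$ so that each element collides with a later one with probability at most $2L^7/p\le\varepsilon/2$. Then
$$\mathbb E_a\big(|S|-|\pi_a(S)|\big)\le\varepsilon|S|/2.$$
At most $2(|S|-|\pi_a(S)|)$ elements share their image with another element. Each of the others contributes its own nonzero entry to $\pi_a\nu$. ∎

We use the following notation twice. Let $s\le L$, and let $F_v\in R[x_1,\dots,x_s]$ depend linearly on $v\in V$. Assume that $F_v$ has weighted degree at most $L^3$, where $z$ has weight $1$ and each $x_i$ has weight $m$. For a triple $\mathbf x=(x^1,x^2,x^3)$ of points of $B^s$ and an index $i\le s$:

- $E_{\mathbf x}(v)=(F_v(x^1),F_v(x^2),F_v(x^3))$.
- $T_{\mathbf x,i}(v)\in R[x_i]^3$ is defined in the same way, but with the $i$th variable left free.
- $\mathbf x[i,a]$ is the triple obtained by setting the $i$th coordinate of all three points to $\alpha_a$.

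Thus $E_{\mathbf x}$ factors through $T_{\mathbf x,i}$, and substituting $x_i=\alpha_a$ in $T_{\mathbf x,i}$ gives $E_{\mathbf x[i,a]}$. The degree assumption ensures that Lemma 3.2 applies to the images of these maps.

**LEMMA 3.3. (MERGING)** *Suppose that nonnegative numbers $\phi(\mathbf x)$ and $\psi(\mathbf x,i)$ satisfy*
$$\phi(\mathbf x)\le\psi(\mathbf x,i)\le(1-\varepsilon)^{-2}\,\mathbb E_a\,\phi(\mathbf x[i,a])$$
*for all $\mathbf x$ and $i$. Then $\psi(\mathbf x,i)\le1.05\;\mathbb E_{x\in A^s}\,\phi(x,x,x)$ for all $\mathbf x$ and $i$.*

*Proof.* Apply the hypothesis for $i=1,\dots,s$ in turn. At the end the three points coincide and are uniform in $A^s$. So for every $\mathbf x$,
$$\phi(\mathbf x)\le(1-\varepsilon)^{-2s}\,\mathbb E_{x\in A^s}\,\phi(x,x,x).$$
One further application bounds $\psi$, and $(1-\varepsilon)^{-2L-2}\le1.05$. ∎

### 3.1 Polylogarithmically many symbols

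We first treat a short list of linear maps.

**LEMMA 3.4.** *Let $\lambda_1,\dots,\lambda_r$, where $r\le L^{21}$, be linear maps from $V$ to the polynomials in $R$ of degree less than $m$. There is a family $\mathcal S$ of $K^{o(1)}$ linear maps on $V$, each with image of size at most $p^{264m}$, such that:*

*(i) Every member of $\mathcal S$ factors through $(\lambda_1,\dots,\lambda_r)$.*

*(ii) Any three of the $\lambda_j$ jointly factor through a member of $\mathcal S$.*

*(iii) If $\mu$ is $K/3$-sparse on $\mathcal S$, then $\mu\equiv_{\mathcal S}\mu'$ for some $\mu'$ with $|\mu'|\le K$.*

*Proof.* Put $s=\lceil\sqrt L\rceil$. Since $\binom s{43}\ge L^{21}$, we can choose distinct subsets $I_1,\dots,I_r$ of $\{1,\dots,s\}$ of size $43$. Define
$$F_v=\sum_{j=1}^r\lambda_j(v)\prod_{i\in I_j}x_i.$$
Its weighted degree is less than $44m$. Let $\mathcal S$ consist of all the maps $T_{\mathbf x,i}$. Their number is $s(2p)^{3s}=2^{O(\sqrt L\log L)}=K^{o(1)}$. Each outputs three polynomials that are affine in $x_i$, and hence at most $3\cdot2\cdot44m$ elements of $\mathbb F$.

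Property (i) is immediate. Property (ii) holds because $\lambda_j(v)$ is the value of $F_v$ at the indicator vector of $I_j$.

For (iii), let $\mathcal P$ consist of the maps $v\mapsto F_v(x)$ with $x\in A^s$. Any two of them jointly factor through a member of $\mathcal S$. If $\mu$ is $K$-sparse on $\mathcal S$, then by Lemma 3.2(i) the numbers $\phi(\mathbf x)=|E_{\mathbf x}\mu|$ and $\psi(\mathbf x,i)=|T_{\mathbf x,i}\mu|$ satisfy the hypothesis of Lemma 3.3. Hence $(\mathcal S,\mathcal P)$ is $K$-flat, and Lemma 2.1 gives (iii). ∎

### 3.2 Polynomially many symbols

To handle vectors of length $K^{\Omega(1)}$ we raise the degree of $F_v$. The images of the maps $T_{\mathbf x,i}$ then become too large to tabulate, so we replace each of these maps by a family from Lemma 3.4.

**THEOREM 3.1.** *There are integers $\ell\ge K^{1/40}/L$, $N\le K^{2650}$ and $W\geq1$, and a linear map $\Phi$ from the weightings on $\mathbb F^\ell$ to $\mathbb F^N$, with the following properties. Here $\|y\|$ is the number of nonzero coordinates of $y$, divided by $W$.*

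*(i) $\|\Phi\mathbf 1_v\|=1$ for every $v\in\mathbb F^\ell$.*

*(ii) $\Phi\mu$ determines $\sum_v\mu(v)\,v$.*

*(iii) If $\mu$ is supported on a quadratic set $\Omega$ and $\|\Phi\mu\|\le K^{1/20}$, then there is $\mu'$ supported on $\Omega$ with $\Phi\mu'=\Phi\mu$ and $|\mu'|\le4\|\Phi\mu\|$.*

*Proof.* Put $s=\lfloor L/(40\log L)\rfloor$, $\ell=L^s$ and $V=\mathbb F^\ell$. Index the coordinates of $V$ by $\{0,\dots,L-1\}^s$. Let $F_v\in\mathbb F[x_1,\dots,x_s]$ be the polynomial of degree less than $L$ in each variable that interpolates $v$. Its weighted degree is at most $sLm\le L^3$. For $x\in B^s$ and $b\in\mathbb F$, define
$$P_{x,b}(v)=F_v(x)\bmod\alpha_b,\qquad\mathcal P=\{P_{x,b}:x\in A^s,\ b\in\mathbb F\}.$$

Fix $\mathbf x$ and $i$. Consider the maps $P_{y,b}$ in which $b\in\mathbb F$, and $y\in B^s$ agrees with one of the three points of $\mathbf x$ outside coordinate $i$. There are at most $6p^2\le L^{21}$ of them, and all factor through $T_{\mathbf x,i}$. Let $\mathcal S_{\mathbf x,i}$ be the family that Lemma 3.4 provides for them. Let $\mathcal T$ be the union of all the $\mathcal S_{\mathbf x,i}$. Since $2p\le L^{11}$,
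$$|\mathcal T|\le s(2p)^{3s}K^{o(1)}\le K^{33/40+o(1)}\le K^{9/10}.\tag{3.1}$$

Any three maps $P_{x,b}$ jointly factor through a member of $\mathcal T$. Each coordinate of $v$ is such a map, because $\{0,\dots,L-1\}\subseteq B$. This gives Definition 2.1(i), and also the factoring hypothesis of Lemma 2.2.

We next show that $(\mathcal T,\mathcal P)$ is $K/3$-flat. Let $\mu$ be $K/3$-sparse on $\mathcal T$. For each $\mathbf x$ and $i$, Lemma 3.4(iii) gives a weighting $\mu_{\mathbf x,i}$ with $|\mu_{\mathbf x,i}|\le K$ that is equivalent to $\mu$ on $\mathcal S_{\mathbf x,i}$. Write $P_{\mathbf x,b}=(P_{x^1,b},P_{x^2,b},P_{x^3,b})$, and set
$$\phi(\mathbf x)=\mathbb E_b\,|P_{\mathbf x,b}\,\mu|,\qquad\psi(\mathbf x,i)=|T_{\mathbf x,i}\,\mu_{\mathbf x,i}|.$$
By Lemma 3.4(ii),
$$P_{\mathbf y,b}\,\mu=P_{\mathbf y,b}\,\mu_{\mathbf x,i}\qquad\text{whenever }\mathbf y=\mathbf x\text{ or }\mathbf y=\mathbf x[i,a].\tag{3.2}$$
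The first case gives $\phi(\mathbf x)\le\psi(\mathbf x,i)$. Now apply Lemma 3.2(i) to $T_{\mathbf x,i}\mu_{\mathbf x,i}$, and Lemma 3.2(ii) to each resulting weighting. With the second case of (3.2), this gives
$$\mathbb E_a\,\phi(\mathbf x[i,a])\ge(1-\varepsilon)^2\,\psi(\mathbf x,i).$$
Lemma 3.3 yields $\psi(\mathbf x,i)\le1.05\|\mu\|_{\mathcal P}$. Every $S\in\mathcal S_{\mathbf x,i}$ factors through $T_{\mathbf x,i}$ by Lemma 3.4(i), so
$$|S\mu|=|S\mu_{\mathbf x,i}|\le\psi(\mathbf x,i)\le1.05\|\mu\|_{\mathcal P}.$$
This proves flatness.

Let $\Phi\mu$ consist of $|\mathcal P|$ copies of the table of values of $T\mu$ for each $T\in\mathcal T$, and $|\mathcal T|$ copies of the table of $P\mu$ for each $P\in\mathcal P$. Let $W=2|\mathcal T||\mathcal P|$ be the number of tables. Then
$$\|\Phi\mu\|=\tfrac12\big(\|\mu\|_{\mathcal T}+\|\mu\|_{\mathcal P}\big).$$
Since $|\mathcal P|=p^{s+1}\le K$, we have $N\le Wp^{264m}\le K^{2650}$.

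Property (i) is immediate. Property (ii) holds because each coordinate of $v$ factors through a member of $\mathcal T$. For (iii), inequality (3.1) shows that every $T\in\mathcal T$ satisfies
$$|T\mu|\le2|\mathcal T|\,\|\Phi\mu\|\le2K^{19/20}\le K/18.$$
Lemma 2.2, with $k=K/18$, gives $\mu'\equiv_{\mathcal T}\mu$ supported on $\Omega$, with $|\mu'|\le\frac53\|\mu\|_{\mathcal P}\le4\|\Phi\mu\|$. Every member of $\mathcal P$ factors through a member of $\mathcal T$, so $\Phi\mu'=\Phi\mu$. ∎

## 4 Graphs of large girth in the Hamming cube

We apply the sketch to walks in a graph defined by quadratic equations.

**LEMMA 4.1. (LAZEBNIK & USTIMENKO [LU95])** *For every prime power $q$ and odd $g\ge3$, there is a $q$-regular bipartite graph $D(g,q)$ of girth at least $g+5$. Its sides are two copies of $\mathbb F_q^g$, and its edges are the solutions of a system of equations of degree at most two over $\mathbb F_q$.*

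**THEOREM 4.1.** *For every sufficiently large odd $g$, there is a regular graph $G$ of degree at least $2^g$ and girth greater than $g$, with vertex set $X\subseteq\{0,1\}^d$ and $d\le g^{400000}$, such that for some $\sigma>0$ and all $x,y\in X$,*
$$\tfrac14\min\{\rho_G(x,y),\,g\}\le\sigma\|x-y\|_1\le\rho_G(x,y).$$
*Here all edges of $G$ have length one.*

*Proof.* Apply Theorem 3.1 with $L=\lceil130\log g\rceil$, so that $g^{130}\le K\le2g^{130}$. Let $q=p^g$ and $D=D(g,q)$. Identify each side of $D$ with the field $\mathbb F_{q^g}$ by an $\mathbb F$-linear bijection. Encode the edge with left end $u$ and right end $w$ as
$$(1,u,\dots,u^{g+1};\ 1,w,\dots,w^{g+1}).$$
This takes $(2g+4)g^2\le\ell$ coordinates over $\mathbb F$, and we pad it with zeros. The set $\Omega$ of encodings is quadratic. Indeed, it is defined by fixing the constant entries, by requiring each power to be the preceding power times $u$ or $w$, and by the equations of $D$. We identify the edges of $D$ with their encodings.

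For a weighting $\mu$ on $\Omega$, let $\partial\mu(u)$ be the sum of $\mu$ over the edges at the vertex $u$, taken with a minus sign if $u$ is on the left. By Theorem 3.1(ii), $\Phi\mu$ determines the sums $\sum_u\partial\mu(u)\,u^j$ over each side, for $0\le j\le g+1$. The Vandermonde determinant therefore gives:

**(4.1)** If $\Phi\mu=\Phi\mu'$, and $\partial\mu-\partial\mu'$ has at most $g+2$ nonzero values on each side, then $\partial\mu=\partial\mu'$.

For a walk $\gamma$ in $D$, let $\mu_\gamma(e)\in\mathbb F$ be the number of crossings of $e$ from left to right, minus the number from right to left. If $\gamma$ runs from $u$ to $u'$, then $\partial\mu_\gamma=\mathbf 1_{u'}-\mathbf 1_u$.

Fix a vertex $u_0$ of $D$. The vertices of $G$ are the vectors $\Phi\mu_\gamma$, where $\gamma$ is a walk starting at $u_0$. Join $\Phi\mu_\gamma$ to $\Phi\mu_{\gamma'}$ whenever $\gamma'$ extends $\gamma$ by one edge.

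By (4.1), the vector $x=\Phi\mu_\gamma$ determines the last vertex $u$ of $\gamma$. The neighbors of $x$ are the vectors $x\pm\Phi\mathbf 1_e$, one for each edge $e$ at $u$, with the sign determined by the side of $u$. Thus $x\mapsto u$ is a covering map onto a component of $D$. It follows that $G$ is $q$-regular. A cycle in $G$ projects to a closed non-backtracking walk in $D$, so $G$ has girth greater than $g$.

By Theorem 3.1(i), adjacent vertices satisfy $\|x-y\|=1$. Hence $\|x-y\|\le\rho_G(x,y)$ for all $x,y$.

For the other direction, suppose that $\|x-y\|<g/4$. Write $x=\Phi\mu_\gamma$ and $y=\Phi\mu_{\gamma'}$, where the walks end at $u$ and $u'$. Apply Theorem 3.1(iii) to $\mu_{\gamma'}-\mu_\gamma$. We obtain a weighting $\mu'$ on the edges of $D$ with
$$\Phi\mu'=y-x,\qquad|\mu'|\le4\|x-y\|<g.$$
By (4.1), $\partial\mu'=\mathbf 1_{u'}-\mathbf 1_u$.

The support of $\mu'$ is a forest, and $\partial\mu'$ sums to zero on each of its trees. So $u$ and $u'$ are joined by a path $\beta$ in this forest, which is empty if $u=u'$. The weighting $\mu'-\mu_\beta$ is supported on a forest and has zero boundary. It must vanish, since otherwise its boundary would be nonzero at a leaf of its support. Therefore extending $\gamma$ by $\beta$ leads from $x$ to $y$ in $G$, and
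$$\rho_G(x,y)\le|\mu'|\le4\|x-y\|.$$

Finally, replace every coordinate in $\mathbb F$ by its indicator vector in $\{0,1\}^p$. This doubles Hamming distances, so we take $\sigma=1/(2W)$. The dimension is $pN\le K^{2651}\le g^{400000}$. ∎

## 5 Lower bound for general spanners

We adapt the classical girth argument [PS89]. A spanner may use edges that are not in $G$, but each such edge can stand in for only a short path of $G$.

**LEMMA 5.1.** *Let $c\ge1$ and $g\ge110c^2$. Let $G$ be a graph on $X$ of girth greater than $g$. Let $\rho$ be a metric on $X$ such that $\rho(x,y)\le1$ for every edge $xy$ of $G$, and $\rho(x,y)^2\ge\frac14\min\{\rho_G(x,y),g\}$ for all $x,y$. Then every spanner $H$ of $(X,\rho)$ with dilation $c$ has at least $|E(G)|/(36c^2)$ edges.*

*Proof.* For each vertex $w$ of $H$ within $H$-distance $c$ of $X$, let $\tau(w)$ be a point of $X$ nearest to it in $H$. In particular, $\tau(x)=x$ for $x\in X$.

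Let $ww'$ be an edge of $H$ of length at most $c$ between two such vertices. Then $\rho(\tau(w),\tau(w'))\le3c$, and hence $\rho_G(\tau(w),\tau(w'))\le36c^2$. Mark the edges of one shortest path in $G$ between these two points. In total we mark at most $36c^2|E(H)|$ edges. We show that every edge $xy$ of $G$ is marked.

Take a path of length at most $c$ from $x$ to $y$ in $H$. Each of its vertices $w$ satisfies $\rho(x,\tau(w))\le2c$, and so $\rho_G(x,\tau(w))\le16c^2$. Concatenating the corresponding marked paths gives a walk from $x$ to $y$ that stays within $G$-distance $52c^2$ of $x$. The girth exceeds $104c^2+1$, so this ball induces a tree. The walk must therefore use the edge $xy$. ∎

**THEOREM 5.1.** *Let $\delta=10^{-6}$. For every sufficiently large $n$, there is a set of $n$ points in $(\mathbb R^{O(\log n)},\|\cdot\|_2)$ for which every spanner of dilation at most $(\log n)^\delta$ has at least $n\cdot2^{(\log n)^\delta}$ edges. This holds with Steiner vertices and with any number of hops.*

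*Proof.* Let $g$ be the largest odd integer with $g^{400000}\le\log n$, so that $g=\Theta((\log n)^{2.5\delta})$. The graph of Theorem 4.1 has at most $2^d\le n$ vertices. Since $\|x-y\|_2^2=\|x-y\|_1$ on the cube, scaling its vertex set by $\sqrt\sigma$ gives a Euclidean metric that satisfies the distance hypotheses of Lemma 5.1.

Take as many translates of this set as fit within $n$ points, and add single points to reach exactly $n$. Place all these pieces at mutual distance at least $\sqrt g$. The disjoint union of the graphs, with the single points as isolated vertices, still satisfies the hypotheses. The translates contain at least $n/2$ points, so the union has at least $n2^g/4$ edges.

Put $c=2(\log n)^\delta$. For large $n$ we have $g\ge110c^2$. By Lemma 5.1, every spanner of dilation $c$ has at least
$$\frac{n\,2^g}{144c^2}\ge n\cdot2^{(\log n)^\delta}$$
edges.

By the Johnson–Lindenstrauss lemma [JL84], the set embeds into $\mathbb R^{O(\log n)}$ with distortion at most $2$. After rescaling, a spanner of dilation $c/2$ for the image is a spanner of dilation $c$ for the original set. ∎

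**COROLLARY 5.1.** *The same lower bound holds, for every sufficiently large $n$, for some $n$-point subset of any given infinite-dimensional normed space.*

*Proof.* By Dvoretzky's theorem [Dvo61], every finite Euclidean set embeds into such a space with distortion at most $2$. Use this embedding in the last step above. ∎

**COROLLARY 5.2.** *Suppose that there are constants $C,a$ and a function $\eta$ such that, for all $n\ge2$ and $c\ge1$, every $n$-point Euclidean set has a spanner of dilation $c$ with at most $Cn^{1+\eta(c)}\log^a n$ edges. Then $\eta(c)\ge c^{-1/\delta}$ for all sufficiently large $c$.*

*Proof.* Take $n=\lceil2^{c^{1/\delta}}\rceil$. Theorem 5.1 gives $Cn^{\eta(c)}\log^a n\ge2^c$. Hence $\eta(c)\log n\ge c-O(\log c)\ge2$, while $\log n\le2c^{1/\delta}$. ∎
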